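# Randomization with optimal error exponents for selective inference in quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise added during model selection keeps post-selection confidence intervals short, but it makes the selection less accurate. We determine the best trade-off over all ways of randomizing, at the level of error exponents. The setting is quantile regression with a fixed number of bounded covariates, a Lipschitz conditional density, and coefficients of order $r_n/\sqrt n$, where $r_n\to\infty$ and $r_n=O(n^{1/12})$. Given limits on the lengths of the conditional intervals for all contrasts in each model, we derive an explicit worst-case lower bound on the probability of choosing each wrong model. A single procedure attains all of these exponents.

The procedure withholds information only about the parameters that it ends up reporting. In the Gaussian limit model, with intervals required to be as short as those from a fixed hold-out fraction, we find that: (i) no Gaussian randomization of the lasso with fixed covariance is optimal, and neither is data splitting or carving; (ii) when the score covariance is proportional to the Hessian, the exponent for omitting a borderline variable need not suffer from randomization at all. We also obtain the sharp threshold for support recovery in the Gaussian sequence model under the same length requirement.

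## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes the effect of covariates on a response without a parametric model for the errors. Smoothed quantile regression (SQR) makes the loss differentiable (Fernandes, Guerre and Horta, 2021; He et al., 2023), and an $\ell_1$ penalty turns it into a tool for variable selection. Wang, Panigrahi and He (2024) add Gaussian noise to the penalized objective and construct confidence intervals conditional on the selected model. Their theory addresses rare selection events, which arise when the coefficients have order $r_n/\sqrt n$ with $r_n\to\infty$.

The analyst must still choose the noise. More of it gives shorter intervals and a worse model, and those authors examine this choice by simulation. The underlying question is how accurate selection can be if the intervals that follow must be valid and short. Competitors include other noise distributions, data splitting, and rules that do not add noise in any literal sense.

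In the regime of rare events this question has an exact answer. A wrong model is chosen with probability about $\exp(-r_n^2R)$, and we find the largest possible exponent $R$ for every model and every signal.

### 1.1 The randomized $\ell_1$-penalized SQR method

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$. For $\tau\in(0,1)$, put $\psi(u)=\tau-1\{u<0\}$ and $\rho_\tau(u)=u\psi(u)$. Let $\widehat Q_h(b)$ be the sample average of the loss $\rho_\tau$, convolved with a kernel of bandwidth $h$, at the residuals $y_i-x_i^\top b$. The randomized method selects the support of the minimizer of
$$\sqrt n\,\widehat Q_h(b)+\lambda\|b\|_1-\omega^\top b,$$
where $\omega$ is an independent Gaussian vector.

In the Gaussian limit model, one observes $Z\sim N(\theta,\Sigma)$, which stands for $\sqrt n$ times the unpenalized estimator. The method then amounts to applying a lasso to $Z$ plus independent $N(0,\Omega)$ noise. Selecting on a subsample, as in splitting and carving, is the case $\Omega\propto\Sigma$. In all these schemes the same noise is used whichever model is selected.

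### 1.2 The trade-off in a first example

Let $Z\sim N(\theta,1)$, and report an interval for $\theta$ only if the effect is selected. We require the interval to be as short as one computed from a held-out fraction $\kappa\in(0,1)$ of the data.

Put $\delta^2=\kappa/(1-\kappa)$. Let $G$ be standard normal, and let $\chi_k$ denote the square root of a chi-squared variable with $k$ degrees of freedom, both independent of $Z$. Each of the following rules meets the requirement (Proposition 4):
$$\text{Gaussian: select if }|Z+\delta G|>\lambda;\qquad\text{one-sided: select if }|Z|>\lambda-\delta\chi_2.\tag{1}$$
The second rule lowers the threshold at random, so its noise never removes an effect. At the same false selection probability, it has strictly greater power at every $\theta\ne0$.

Table 1 gives the leading-order sample size needed to make both error probabilities equal and small. By Corollary 2, no rule improves on its last row.

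**Table 1.** Sample size relative to selection with no requirement on the intervals.

| $\kappa$ | 1/3 | 1/2 | 3/4 | 9/10 |
|---|---|---|---|---|
| Interval length relative to unadjusted, $\kappa^{-1/2}$ | 1.73 | 1.41 | 1.15 | 1.05 |
| Gaussian noise or splitting, $(1-\kappa)^{-1}$ | 1.50 | 2.00 | 4.00 | 10.0 |
| One-sided noise, $\{1+(1-\kappa)^{-1/2}\}^2/4$ | 1.24 | 1.46 | 2.25 | 4.33 |

### 1.3 Model-specific randomization

The example reflects a general principle. Each model needs noise only along the parameters reported in that model, and different models can be given different noise. Our contributions are as follows.

1. We prove a lower bound on selection probabilities in asymptotically Gaussian exponential families (Theorem 2). It uses only the conditional coverage and expected length of the intervals, at one confidence level, and its constant is sharp.
2. We construct a rejection sampler and a pivot that attain the bound. In the Gaussian model their guarantees are nonasymptotic (Proposition 3).
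3. We carry both results over to quantile regression, without assuming linear conditional quantiles (Theorem 1). Here $p$ is fixed, Assumptions A and B hold, and the coefficients have order $r_n/\sqrt n$. The lower bound needs $r_n=o(n^{1/4})$, and the construction needs $r_n=O(n^{1/12})$.
4. In Gaussian models, we quantify what Gaussian randomization loses for the lasso, and we find the threshold for support recovery (Section 5).

## 2 Related work

**Selective inference for quantile regression.** Conditional inference after the lasso was developed for Gaussian data by Lee et al. (2016). Wang, Panigrahi and He (2024) extend the randomized pivot of Panigrahi, Fry and Taylor (2024) to SQR, using the rare-event regime of Panigrahi (2023). Later work treats general penalized M-estimators (Perry, Panigrahi and Witten, 2026) and distributed quantile regression (Yuan, Teng and Zhou, 2026). These papers study validity for a given randomization.

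**The cost of randomization.** Fithian, Sun and Taylor (2014) describe the trade-off through the Fisher information left after selection. Tian and Taylor (2018) bound this information from below under Gaussian noise. Kivaranovic and Leeb (2021, 2024) show that polyhedral intervals can have infinite expected length, and that Gaussian noise bounds the length by that of splitting. Theorem 2 is a converse to the latter result that covers every selection rule.

Rasines and Young (2023) compare Gaussian noise with splitting. Bakshi and Panigrahi (2025) and Bakshi et al. (2026) study other randomized rules, and Neufeld, Perry and Witten (2026) review the area. We know of no earlier result that optimizes over all selection rules subject to a bound on interval length.

**Sources of the techniques.** Large-deviation approximations to selection probabilities appear in Panigrahi, Taylor and Weinstein (2021). Our lower bound uses the fact that selection cancels from the posterior under a suitably weighted prior (Dawid, 1994). It also uses the test of convexity by touching quadratics (Alvarez, Lasry and Lions, 1997). Penalizing an output by its distance from the data resembles the inverse sensitivity mechanism of Asi and Duchi (2020). Random penalties were used for a different purpose by Meinshausen and Bühlmann (2010).

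## 3 Pivot using model-specific randomization

### 3.1 Basics

Fix $p$, $\tau$ and $\alpha\in(0,1)$, and put $q_\alpha=\Phi^{-1}(1-\alpha/2)$. For $M\succ0$, write
$$\|v\|_M^2=v^\top M^{-1}v,\qquad d_M(v,D)=\inf_{\nu\in D}\|v-\nu\|_M.$$

For a law $F$ of $(x,y)$ and $E\subseteq\{1,\dots,p\}$, the target of inference is
$$b^E(F)=\operatorname*{argmin}_b\ \mathbb E_F\{\rho_\tau(y-x_E^\top b)-\rho_\tau(y)\}.$$
Let $\beta(F)$ be this target in the full model. With $f$ the conditional density of $y$ given $x$, define
$$J(F)=\mathbb E_F\{f(x^\top\beta\mid x)xx^\top\},\qquad H(F)=\mathbb E_F\{\psi(y-x^\top\beta)^2xx^\top\}.$$

**Assumption A.** $\|x\|\le K$ almost surely.

**Assumption B.** The density $f(\cdot\mid x)$ is bounded by $K$ and is $K$-Lipschitz, and $J(F)\succeq K^{-1}I$.

Fix a law $F_0$ that satisfies both assumptions and has $\beta(F_0)=0$. Write $J=J(F_0)$, $H=H(F_0)$ and
$$\Sigma=J^{-1}HJ^{-1},\qquad L_E=J_{E,E}^{-1}J_{E,\cdot},\qquad\Sigma_E=L_E\Sigma L_E^\top.$$
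Thus $\Sigma_E$ is the usual sandwich covariance in model $E$.

Let $r_n\to\infty$ with $r_n=o(n^{1/4})$. We call $(F_n)$ a *local sequence with signal $\mu$* if its members satisfy Assumptions A and B with some common constant, and
$$J(F_n)\to J,\qquad H(F_n)\to H,\qquad\sqrt n\,\beta(F_n)/r_n\to\mu.$$

**Proposition 1.** *Along a local sequence, $b^E(F_n)$ is unique for large $n$, and*
$$b^E(F_n)=J(F_n)_{E,E}^{-1}J(F_n)_{E,\cdot}\,\beta(F_n)+O(r_n^2/n).$$

The analyst specifies two things.

The first is a *target rule*, which says which model should be chosen for each signal. It is a Borel partition $\{D_E\}$ of $\mathbb R^p$, indexed by a family of models. Each $D_E$ is nonempty and lies in the closure of its interior. The partition may depend on $(J,H)$, measurably and continuously in Hausdorff distance.

The lasso with penalty $\lambda=r_n\lambda_0$, $\lambda_0>0$, has the target rule
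$$D_E=\{b+\lambda_0J^{-1}g:\ \operatorname{supp}(b)=E,\ g\in\partial\|b\|_1\}.\tag{2}$$
These are the $\mu$ for which the minimizer of $\frac12(b-\mu)^\top J(b-\mu)+\lambda_0\|b\|_1$ has support $E$. For fixed signs, the set is an invertible affine image of an orthant times a cube, so the requirements hold.

The second is a *budget* $V_E\succ\Sigma_E$ for each model, continuous in $(J,H)$. For example, $V_E=\Sigma_E/\kappa$ asks for the precision of a held-out fraction $\kappa$.

A procedure uses the data and any external randomness to return a model $\widehat E$ and an interval $\mathrm{CI}_n(c)$ for each contrast $c^\top b^{\widehat E}$. Contrasts include the coefficients and the fitted quantiles. We call the procedure *feasible* if, along every local sequence and for every $E$ and $c$:

- (F1) $\mathbb P(\widehat E=E)\to1$ when the signal is interior to $D_E$;
- (F2) $\liminf_n\mathbb P\{c^\top b^E\in\mathrm{CI}_n(c)\mid\widehat E=E\}\ge1-\alpha$;
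- (F3) $\limsup_n\sqrt n\,\mathbb E\{|\mathrm{CI}_n(c)|\mid\widehat E=E\}\le2q_\alpha(c^\top V_Ec)^{1/2}$.

The optimal exponent will be
$$R_E(\mu)=\tfrac12d^2_{\Sigma+\Omega_E}(\mu,D_E),\qquad\Omega_E=\Sigma L_E^\top(V_E-\Sigma_E)^{-1}L_E\Sigma,\tag{3}$$
with $\Omega_\emptyset=0$. The matrix $\Omega_E$ has rank $|E|$, and the Woodbury identity gives
$$(\Sigma+\Omega_E)^{-1}=\Sigma^{-1}-L_E^\top V_E^{-1}L_E.\tag{4}$$
The right side is the total information minus the information promised to the intervals in model $E$.

### 3.2 The SQR estimators

Use the uniform kernel on $[-h,h]$ with $h=n^{-2/5}$. Set aside a pilot sample of size $n_0=\lceil n/\log n\rceil$. Let $\tilde\beta$ be its unpenalized SQR estimator and $P_{n_0}$ its empirical measure, and put
$$\widehat J=\frac1{2h}P_{n_0}\big[xx^\top1\{|y-x^\top\tilde\beta|\le h\}\big],\qquad\widehat H=P_{n_0}\big[xx^\top\psi(y-x^\top\tilde\beta)^2\big].$$
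Let $\widehat\beta$ be the unpenalized SQR estimator from the other $n_1=n-n_0$ observations. With an independent $G\sim N(0,I)$, define
$$Z=\sqrt n\,\widehat\beta+\frac G{\log n},\qquad\widehat\Sigma=\frac n{n_1}\widehat J^{-1}\widehat H\widehat J^{-1}+\frac I{\log^2n}.$$
The vanishing noise in $Z$ gives a Gaussian approximation with small relative error, which is what rare events require.

**Proposition 2.** *Let $r_n=O(n^{1/12})$ and fix a local sequence. There are constants $C_0,c_0>0$, numbers $\varepsilon_n\to0$, and events $\mathcal G_n$ determined by the pilot sample, with the following properties. Put $\pi_n=C_0n^{-c_0r_n^2}$. Then $\mathbb P(\mathcal G_n^c)\le\pi_n$, and on $\mathcal G_n$, for large $n$,*
$$\|\widehat J-J(F_n)\|+\|\widehat H-H(F_n)\|\le n^{-1/5}.$$
*Moreover, on $\mathcal G_n$ and conditionally on the pilot sample,*
$$|\mathbb Eg(Z)-\mathbb Eg(Z^*)|\le\varepsilon_n\mathbb Eg(Z^*)+\pi_n$$
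*for every measurable $g:\mathbb R^p\to[0,1]$, where $Z^*\sim N(\sqrt n\,\beta(F_n),\widehat\Sigma)$.*

### 3.3 The selection rule and the pivot

We first describe the procedure with known matrices. Write $r=r_n$ and $\gamma=r^{-1/4}$, and define
$$a_E(z)=\exp\Big[-\tfrac12\big\{d_{\Omega_E+\gamma^2\Sigma}(z,rD_E)-r^{3/4}\big\}_+^2\Big].$$
The model is selected in two steps.

1. Draw $\widetilde Z\sim N(Z,\gamma^{-2}\Sigma)$, and let $E$ be the model with $\widetilde Z\in rD_E$.
2. With probability $a_E(Z)$, return $\widehat E=E$ and keep $\widetilde Z$. Otherwise repeat step 1.

Step 1 is ordinary Gaussian randomization, with noise that is large but of smaller order than $r$. Step 2 discards proposals that are implausible in the metric belonging to the proposed model.

For $c\ne0$, put $\eta=L_E^\top c$, $s^2=\eta^\top\Sigma\eta$, $u=\Sigma\eta/s^2$, $T=\eta^\top Z$ and $Z^\perp=Z-uT$. With $\phi(\cdot;m,s^2)$ the normal density, define
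$$W(t)=\phi(\eta^\top\widetilde Z;t,s^2/\gamma^2)\,a_E(Z^\perp+ut),\qquad\mathrm{Pivot}(b)=\frac{\int_{-\infty}^T\phi(t;b,s^2)W(t)\,dt}{\int_{-\infty}^\infty\phi(t;b,s^2)W(t)\,dt},$$
and
$$I(c)=\{b:\alpha/2\le\mathrm{Pivot}(b)\le1-\alpha/2\}.$$

For quantile regression, use $Z$ and $\widehat\Sigma$ from Section 3.2, and evaluate $L_E$, $V_E$ and $D_E$ at $(\widehat J,\widehat H)$. Obtain $\mathrm{CI}_n(c)$ by widening $I(c)$ by $\|c\|/\log n$ on each side and dividing by $\sqrt n$.

Return an arbitrary model and one-point intervals if $\widehat J$ or $\widehat H$ is singular, or if $\widehat L_E\widehat\Sigma\widehat L_E^\top\prec\widehat V_E\preceq(\log n)I$ fails for some $E$. For large $n$ this does not happen on $\mathcal G_n$.

### 3.4 Link with Gaussian regression

In least squares with Gaussian errors of known variance, the scaled estimator is exactly $N(\theta,\Sigma)$ and the targets are exactly $L_E\theta$. The guarantees then hold for every $r>0$.

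**Proposition 3.** *Let $Z\sim N(\theta,\Sigma)$ with known matrices, and put $\epsilon_r=\mathbb P(\chi_p>r^{1/4})$. For every $\theta$, $E$ and $c\neq0$:*

1. *$\mathbb P\{c^\top L_E\theta\notin I(c)\mid\widehat E=E\}\le\alpha/(1-\epsilon_r)$.*
2. *$I(c)$ is an interval of length at most $2q_\alpha\{(1+\gamma^2)c^\top V_Ec\}^{1/2}$.*
3. *The selection probability satisfies*
$$\mathbb P(\widehat E=E)\le\frac1{1-\epsilon_r}\,\mathbb P\Big\{\chi_{p+2}\ge r\Big(\frac{2R_E(\theta/r)}{1+\gamma^2}\Big)^{1/2}-r^{3/4}\Big\}.$$

For a single effect there is an exact optimality result. Describe a rule by its selection probability $w(z)$ given $Z=z$. Let $\mathcal W$ consist of the even functions $w:\mathbb R\to(0,1]$ for which $\log w(z)+z^2/(2\delta^2)$ is convex, where $\delta^2=\kappa/(1-\kappa)$.

**Proposition 4.** *Let $Z\sim N(\theta,1)$. Both rules in (1) belong to $\mathcal W$. For every rule in $\mathcal W$, the equal-tailed conditional interval has coverage $1-\alpha$ and length at most $2q_\alpha/\sqrt\kappa$. Among rules in $\mathcal W$ with a given selection probability at $\theta=0$, the one-sided rule uniquely maximizes the selection probability at every $\theta\ne0$.*

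## 4 Asymptotic theory

**Theorem 1.** *Fix $F_0$, a target rule and a budget as in Section 3.1, and let $r_n\to\infty$.*

*(a) Suppose $r_n=o(n^{1/4})$. For every $\mu$ there is a local sequence with signal $\mu$ along which every feasible procedure satisfies*
$$\liminf_n\ r_n^{-2}\log\mathbb P(\widehat E=E)\ge-R_E(\mu)\quad\text{for all }E.$$

*(b) Suppose $r_n=O(n^{1/12})$. The procedure of Section 3.3 is feasible, and along every local sequence with signal $\mu$,*
$$\limsup_n\ r_n^{-2}\log\mathbb P(\widehat E=E)\le-R_E(\mu)\quad\text{for all }E.$$
*If $\mu$ is interior to $D_E$, then also $\sqrt n\,|\mathrm{CI}_n(c)|\to2q_\alpha(c^\top\Sigma_Ec)^{1/2}$ in probability.*

Three features of the result deserve comment.

1. One procedure is optimal for all models and signals together. There is no trade-off between different selection errors.
2. Part (a) covers procedures that know $F_0$, while the procedure in part (b) does not use $F_0$.
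3. When the correct model is clear, the intervals have their classical unadjusted length.

Part (a) rests on a result that is not specific to quantile regression. The laws in it include any external randomness.

**Theorem 2.** *Let $r_n\to\infty$ and $\Sigma\succ0$. For $\theta\in\mathbb R^p$, let $dP_{n,\theta}=\exp\{\theta^\top S_n-\Lambda_n(\theta)\}\,dP_{n,0}$, where*
$$r_n^{-2}\Lambda_n(r_n\mu)\to\tfrac12\mu^\top\Sigma^{-1}\mu\quad\text{for every }\mu.$$
*Let $\mathcal A_n$ be events with $r_n^{-2}\log P_{n,r_n\nu}(\mathcal A_n)\to0$ for some $\nu$. Let $L$ be a $k\times p$ matrix and $V\succ0$ a $k\times k$ matrix. Suppose that for each $c\in\mathbb R^k$ there are random intervals $I_n(c)$ such that*
$$P_{n,\theta}\{c^\top L\theta\in I_n(c)\mid\mathcal A_n\}\ge1-\alpha-o(1),$$
$$\mathbb E_{n,\theta}\{|I_n(c)|\mid\mathcal A_n\}\le2q_\alpha(c^\top Vc)^{1/2}+o(1),$$
*uniformly over $\|\theta\|\le Cr_n$, for every $C$. Then, for every $\mu$,*
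$$\liminf_n\ r_n^{-2}\log P_{n,r_n\mu}(\mathcal A_n)\ge-\tfrac12(\mu-\nu)^\top(\Sigma^{-1}-L^\top V^{-1}L)(\mu-\nu).$$

In the Gaussian model, the Hessian of the log selection probability is the leftover Fisher information minus $\Sigma^{-1}$. A lower bound on that information would therefore give the conclusion. The difficulty is that the conditional law can be far from Gaussian, so interval length does not determine Fisher information. The proof instead builds a prior from the unknown selection probability, under which the posterior is asymptotically Gaussian whatever the rule.

## 5 Comparison with Gaussian randomization

This section works in Gaussian models, with the hold-out budget $V_E=\Sigma_E/\kappa$.

### 5.1 False inclusions and omissions for the lasso

Let $Z\sim N(r\mu,\Sigma)$ with $r\to\infty$, and use the target rule (2). Take a signal $\nu$ at which variable $k$ is about to enter. That is, the lasso solution at $\nu$ has support $E$, and $k$ is the only index outside $E$ whose subgradient has absolute value one.

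Put $E^+=E\cup\{k\}$, and let $\ell^\top$ be the row of $L_{E^+}$ for variable $k$. Let $\varrho$ be the multiple correlation of $\ell^\top Z$ with $L_EZ$, taken as zero if $E$ is empty. Near $\nu$, the nonrandomized lasso confuses $E$ and $E^+$ with exponent
$$R^0(\mu)=\frac{\{\ell^\top(\mu-\nu)\}^2}{2\,\ell^\top\Sigma\ell}.$$

**Corollary 1.** *For $\mu$ sufficiently close to $\nu$:*

1. *If $\mu\in D_E$, the optimal exponent for including $k$ is $R_{E^+}(\mu)=(1-\kappa)R^0(\mu)$.*
2. *If $\mu\in D_{E^+}$, the optimal exponent for omitting $k$ is*
$$R_E(\mu)=\frac{1-\kappa}{1-\kappa+\kappa\varrho^2}\,R^0(\mu).$$
*Here $\varrho<1$ always, and $\varrho=0$ if $H$ is proportional to $J$.*
3. *Apply the lasso to $Z$ plus independent $N(0,\Omega)$ noise, with fixed $\Omega\succeq0$. Suppose its interval for coefficient $k$ in model $E^+$ is valid and meets the budget, in the sense of Theorem 2. Then both of its exponents are at most $(1-\kappa)R^0(\mu)$.*

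So no fixed Gaussian covariance is optimal, whichever intervals are used afterwards. The condition $H\propto J$ holds in a linear quantile model whose errors are independent of the covariates. In that case the optimal omission exponent equals that of the nonrandomized lasso.

### 5.2 Support recovery

**Corollary 2.** *Consider procedures whose intervals for the selected coordinates have conditional coverage at least $1-\alpha$ and conditional expected length at most $2q_\alpha/\sqrt\kappa$, for every mean vector and every selected set.*

*(a) Let $Z\sim N(\theta,1)$, $r\to\infty$ and $\mu,x,y>0$. Suppose that*
$$\mathbb P_0(\text{select})\le e^{-r^2\{x^2-o(1)\}/2},\qquad\mathbb P_{r\mu}(\text{do not select})\le e^{-r^2\{y^2-o(1)\}/2}.$$
*Then $\mu\ge x/\sqrt{1-\kappa}+y$. The one-sided rule attains equality.*

*(b) Let $Z\sim N(\theta,I_p)$ with $p\to\infty$, and fix $\xi\in(0,1)$ and $\mu>0$. Let $\theta$ have at most $p^\xi$ nonzero entries, each of absolute value at least $\mu\sqrt{2\log p}$. The worst-case expected number of selection errors can tend to zero if*
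$$\mu>\frac1{\sqrt{1-\kappa}}+\sqrt\xi,$$
*and it cannot if the strict inequality is reversed.*

Without the requirement on intervals, the threshold is $1+\sqrt\xi$ (Genovese et al., 2012; Butucea et al., 2018). Selecting from a fraction $1-\kappa$ of the data, or adding the equivalent Gaussian noise, raises it to $(1+\sqrt\xi)/\sqrt{1-\kappa}$. Only the increase in the first term is necessary.

## 6 Discussion

A bound on interval length determines, through (4), how much information must be withheld from selection. This amount depends on the model. Gaussian randomization withholds the same information for every model, including information about variables that are never reported.

The results have limits. Apart from Proposition 4, optimality concerns exponents. The lower-order terms in Proposition 3 vanish slowly, and we have not studied the general procedure numerically. The quantile regression theory has fixed dimension and local coefficients, and its upper bound covers a smaller range of $r_n$ than its lower bound. If intervals are required only for individual coefficients, Theorem 2 applies to each row of $L_E$, but the resulting bound need not equal (3) at every signal.

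## Appendix A: Approximation of the SQR estimators

Throughout the appendices, $C$ and $c_1$ are positive constants that do not depend on $n$ and may change between lines.

### A.1 Proof of Proposition 1

The function $\mathcal L(b)=\mathbb E\{\rho_\tau(y-x^\top b)-\rho_\tau(y)\}$ is convex. Its gradient is $-\mathbb E\{x\psi(y-x^\top b)\}$, and its Hessian $\mathbb E\{f(x^\top b\mid x)xx^\top\}$ is $K^4$-Lipschitz in $b$.

If the Hessian at $b_0$ is at least $(2K)^{-1}I$, then $\mathcal L$ is strongly convex on a ball of fixed radius around $b_0$. Convexity along rays gives
$$(b-b_0)^\top\{\nabla\mathcal L(b)-\nabla\mathcal L(b_0)\}\ge c_1\|b-b_0\|\min(\|b-b_0\|,1).\tag{5}$$
In particular, if $\|\nabla\mathcal L(b_0)\|$ is small enough, there is a unique minimizer, and it lies within $C\|\nabla\mathcal L(b_0)\|$ of $b_0$. The same holds for the restriction of $\mathcal L$ to the coordinates in $E$.

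Let $b_0$ be the proposed approximation to $b^E$, padded with zeros. Then $\|b_0-\beta\|=O(r_n/\sqrt n)$, and
$$\nabla_E\mathcal L(b_0)=J(F_n)_{E,\cdot}(b_0-\beta)+O(r_n^2/n)=O(r_n^2/n).$$
The claim follows. ∎

### A.2 Proof of Proposition 2

We use two published results.

- For a Vapnik–Chervonenkis class of sets and a sample of size $m$, with probability at least $1-e^{-t}$, every set $A$ in the class satisfies $|P_mA-PA|\le C(\sqrt{\epsilon PA}+\epsilon)$. Here $\epsilon=(t+\log m)/m$, and $C$ depends only on the dimension of the class (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).
- Let $S$ be a sum of independent centered vectors in $\mathbb R^p$, each of norm at most $B$. For each $x>0$, it can be coupled with a centered Gaussian vector $Y$ of the same covariance so that $\mathbb P(\|S-Y\|>x)\le C_pe^{-x/(C_pB)}$ (Zaitsev, 1987, combined with Strassen's coupling theorem).

**Step 1: expansion.** Take $t=r_n^2\log n$ and $m\in\{n_0,n_1\}$. Then $\epsilon=O(n^{-5/6}\log^2n)$, so that
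$$\sqrt\epsilon=o(h),\qquad\sqrt{\epsilon/h}=o(n^{-1/5}),\qquad\sqrt{n\epsilon h}=o(n^{-1/9}).$$
Let $g$ be a coordinate of $x$ or of $xx^\top$, and let $A$ range over intersections of at most two half-spaces in $\mathbb R^{p+1}$. Apply the first result to the sets $A\cap\{\pm g>v\}$ and integrate over $v>0$. With probability at least $1-e^{-t}$,
$$|(P_m-P)(g1_A)|\le C(\sqrt{\epsilon PA}+\epsilon)\quad\text{for all such }g\text{ and }A.\tag{6}$$

The smoothed score is $\psi_h(u)=(2h)^{-1}\int_{-h}^h\psi(u+v)\,dv$. By Assumption B, $P\{x\psi_h(y-x^\top b)\}=-\nabla\mathcal L(b)+O(h^2)$ uniformly in $b$. The SQR estimator $\widehat b$ from this sample solves $P_m\{x\psi_h(y-x^\top\widehat b)\}=0$. Hence (6) and (5) give
$$\|\widehat b-\beta\|\le C(\sqrt\epsilon+h^2)=o(h).$$

For $|v|\le h$, the function $\psi(y-x^\top\widehat b+v)-\psi(y-x^\top\beta)$ is a difference of indicators of two sets $A$ as above, each of probability $O(h)$. Applying (6) to these sets and expanding $\nabla\mathcal L$ gives
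$$\sqrt n(\widehat b-\beta)=\sqrt n\,J(F_n)^{-1}P_m\{x\psi(y-x^\top\beta)\}+O(\sqrt{n\epsilon h}+\sqrt n\,h^2).\tag{7}$$
The remainder is $o(n^{-1/9})$.

Let $\mathcal G_n$ be the event (6) for the pilot sample. On it, the errors of $\widehat J$ and $\widehat H$ are $O(\sqrt{\epsilon/h}+h)=o(n^{-1/5})$.

**Step 2: relative error.** The summands in (7) for $m=n_1$ have norm $O(n^{-1/2})$. By the second result, $\sqrt n\,\widehat\beta$ can be coupled with
$$Y\sim N\big(\sqrt n\,\beta,\ (n/n_1)J(F_n)^{-1}H(F_n)J(F_n)^{-1}\big)$$
so that $\|\sqrt n\,\widehat\beta-Y\|\le n^{-1/9}$, except with probability $Ce^{-t}$.

Put $\sigma=1/\log n$, and condition on a pair for which this bound holds. The laws $N(\sqrt n\,\widehat\beta,\sigma^2I)$ and $N(Y,\sigma^2I)$ have log density ratio $O(\sqrt t\,n^{-1/9}/\sigma)=o(1)$ on the ball of radius $\sigma\sqrt t$ around $Y$. Both put mass at most $Ce^{-c_1t}$ outside this ball.

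Finally, on $\mathcal G_n$, the Gaussian vectors $Y+\sigma G$ and $Z^*$ have the same mean. Their covariances are well conditioned and differ by $O(n^{-1/5})$. Their log density ratio is $O(tn^{-1/5})=o(1)$ within distance $\sqrt t$ of the mean, and both have mass at most $Ce^{-c_1t}$ elsewhere. Combining the two comparisons proves the claim. ∎

## Appendix B: Proofs for results in Section 3.4

### B.1 A supporting result

**Lemma 1.** *Let $g>0$ and $k>0$. Suppose that $\log g(t)+k^2t^2/2$ is convex and that $\int e^{\zeta t}g(t)\,dt<\infty$ for all $\zeta$. Let $F_\zeta$ be the distribution function with density proportional to $e^{\zeta t}g(t)$. For each $t_0$, the set $\{\zeta:\alpha/2\le F_\zeta(t_0)\le1-\alpha/2\}$ is an interval of length at most $2q_\alpha k$.*

*Proof.* Fix $\zeta$, and let $T$ have law $F_\zeta$ and density $f$. Put $v=\mathbb P(T>t_0)$. Let $f_0$ be the normal density with variance $k^{-2}$ that also gives mass $v$ to $(t_0,\infty)$.

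The function $\log(f/f_0)$ is convex, so $\{f\le f_0\}$ is an interval. It meets both sides of $t_0$, because $f-f_0$ integrates to zero on each side. Thus, moving away from $t_0$ in either direction, $f-f_0$ is first nonpositive and then nonnegative. It follows that
$$\int_{t_0}^\infty t(f-f_0)\,dt\ge0,\qquad\int_{-\infty}^{t_0}t(f-f_0)\,dt\le0.$$
Therefore
$$\frac{\partial v}{\partial\zeta}=\operatorname{Cov}(T,1\{T>t_0\})=(1-v)\int_{t_0}^\infty tf\,dt-v\int_{-\infty}^{t_0}tf\,dt$$
is at least the same expression for $f_0$, which equals $\phi(\Phi^{-1}(v);0,1)/k$. So $\Phi^{-1}\{1-F_\zeta(t_0)\}$ has derivative at least $1/k$ in $\zeta$. ∎

### B.2 Proof of Proposition 3

Write $M=\Omega_E+\gamma^2\Sigma$. If $\widetilde Z\in rD_E$, then $d_M(Z,rD_E)\le\gamma^{-1}\|\widetilde Z-Z\|_\Sigma$. The right side has the law of $\gamma^{-2}\chi_p$, and a proposal is certainly accepted when it is at most $r^{3/4}=\gamma^{-3}$. So the acceptance probability $\bar a(z)$ given $Z=z$ lies in $[1-\epsilon_r,1]$.

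**Coverage.** On $\tilde z\in rD_E$, the accepted pair $(Z,\widetilde Z)$ has density
$$\phi(z;\theta,\Sigma)\,\phi(\tilde z;z,\gamma^{-2}\Sigma)\,a_E(z)/\bar a(z).$$
Given $(Z^\perp,\widetilde Z)$, the density of $T$ is therefore proportional to $\phi(t;\eta^\top\theta,s^2)W(t)/\bar a(Z^\perp+ut)$. Without the factor $1/\bar a$, the pivot at $\eta^\top\theta$ would be uniform. This factor increases any probability by a ratio of at most $1/(1-\epsilon_r)$.

**Length.** Put $v^2=c^\top V_Ec$. By (3), and with the substitution $e=L_E\Sigma a$,
$$\|u\|_M^2=\sup_a\{2a^\top u-a^\top Ma\}\le\sup_e\Big\{\frac{2e^\top c}{s^2}-e^\top(V_E-\Sigma_E)^{-1}e\Big\}=\frac{v^2-s^2}{s^4}.$$
The function $-\log a_E$ is half the squared $\|\cdot\|_M$-distance to the $r^{3/4}$-neighborhood of $rD_E$. Along the line $Z^\perp+ut$, it is thus an infimum of quadratics with leading term $\|u\|_M^2t^2/2$. Hence $\log a_E(Z^\perp+ut)+\|u\|_M^2t^2/2$ is convex.

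Lemma 1 now applies to $g(t)=e^{-t^2/(2s^2)}W(t)$ and $\zeta=b/s^2$, with
$$k^2=\frac{1+\gamma^2}{s^2}+\frac{v^2-s^2}{s^4}\le\frac{(1+\gamma^2)v^2}{s^4}.$$
The length in $b$ is at most $2q_\alpha ks^2$.

**Selection probability.** For any vectors $a$ and $b$, we have $\|a+b\|^2_{\Sigma+M}\le\|a\|_\Sigma^2+\|b\|_M^2$. Also $\Sigma+M\preceq(1+\gamma^2)(\Sigma+\Omega_E)$. Hence
$$\Delta^2:=\frac{2r^2R_E(\theta/r)}{1+\gamma^2}\le\|Z-\theta\|_\Sigma^2+d_M^2(Z,rD_E).$$
For an independent $\chi_2$, the quantity $a_E(Z)$ is the conditional probability that $d_M(Z,rD_E)\le r^{3/4}+\chi_2$. On that event,
$$\Delta\le r^{3/4}+(\|Z-\theta\|_\Sigma^2+\chi_2^2)^{1/2},$$
and the last term has the law of $\chi_{p+2}$. The claim follows from $\mathbb P(\widehat E=E)\le\mathbb Ea_E(Z)/(1-\epsilon_r)$. ∎

### B.3 Proof of Proposition 4

For the Gaussian rule, $w(z)e^{z^2/(2\delta^2)}$ is a Laplace transform, so it is log-convex. For the one-sided rule,
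$$w^*(z)=\exp\{-(\lambda-|z|)_+^2/(2\delta^2)\}.$$
Here $(\lambda-|z|)_+^2$ is a squared distance to a set, so $w^*\in\mathcal W$ as in B.2. For any $w\in\mathcal W$, coverage follows from the probability integral transform. The length bound is Lemma 1 with $k^2=1+\delta^{-2}=1/\kappa$.

Now take $w\in\mathcal W$ and put $g=-\log w$. At each $z$ there is a slope $a$ such that
$$0\le g(z+t)\le g(z)+at+t^2/(2\delta^2)\quad\text{for all }t.$$
This forces $|a|\le\sqrt{2g(z)}/\delta$, and hence $\delta\sqrt{2g}$ is 1-Lipschitz.

Choose $\lambda\ge0$ so that $w^*$ and $w$ have the same mean at $\theta=0$. If $(\lambda-z)_+\le\delta\sqrt{2g(z)}$ at some $z\ge0$, the Lipschitz property gives the same inequality at all larger $z$. So $w^*-w$ changes sign at most once on $[0,\infty)$, from negative to positive. The likelihood ratio of $|Z|$ under $\theta\ne0$ against $0$ is $e^{-\theta^2/2}\cosh(\theta|Z|)$, which is strictly increasing. Therefore $\mathbb E_\theta(w^*-w)>0$ unless $w=w^*$. ∎

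## Appendix C: Proofs for results in Section 4

### C.1 Proof of Theorem 2

Write $r=r_n$, $B=L^\top V^{-1}L$ and $A=\Sigma^{-1}-B$. Define the convex functions
$$K_n(\theta)=\log\mathbb E_{n,0}\big(e^{\theta^\top S_n}1_{\mathcal A_n}\big)=\Lambda_n(\theta)+\log P_{n,\theta}(\mathcal A_n),\qquad f_n(\mu)=r^{-2}K_n(r\mu).$$
The $f_n$ are locally uniformly bounded above, and $f_n(\nu)$ converges. By convexity they are locally uniformly bounded and Lipschitz. So every subsequence has a further subsequence along which $f_n\to f$ locally uniformly, and it suffices to work along this one. The limit is convex and satisfies $f(\mu)\le\frac12\mu^\top\Sigma^{-1}\mu$, with equality at $\nu$.

We claim that $g(\mu)=f(\mu)-\frac12\mu^\top B\mu$ is convex. If $k=0$ this is immediate. Otherwise, suppose it is not.

**Step 1: a touching quadratic.** Since $g$ is continuous, midpoint convexity fails. Thus there are $\mu_0$, $e\ne0$, $\zeta>0$ and an affine function $l$ such that $g-l$ vanishes at $\mu_0\pm e$ and equals $3\zeta$ at $\mu_0$.

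Write $\mu=\mu_0+te+y$ with $y\perp e$, and let $U=\{|t|\le1,\ \|y\|\le1\}$. For large $N$, the function
$$g-l+\zeta t^2-N\|y\|^2$$
is at most $2\zeta$ on the boundary of $U$, and it equals $3\zeta$ at $\mu_0$. So its maximum over $U$ is attained at an interior point $\mu_1$.

This function has the form $f-Q$, where $Q$ is a quadratic whose Hessian $\Gamma$ satisfies $e^\top\Gamma e<e^\top Be$. Second differences at $\mu_1$ and the convexity of $f$ show that $\Gamma\succeq0$. Add a small multiple of $\|\mu-\mu_1\|^2$ to $Q$. Then $\Gamma\succ0$, the inequality $e^\top\Gamma e<e^\top Be$ persists, and $\mu_1$ is the unique maximizer of $f-Q$ on $U$.

By Schur complements, $\Gamma\succeq L^\top V^{-1}L$ is equivalent to $V\succeq L\Gamma^{-1}L^\top$. The former fails, so there is a contrast $c$ with
$$s_*^2:=c^\top L\Gamma^{-1}L^\top c>c^\top Vc.\tag{8}$$

**Step 2: a prior that cancels the selection.** Draw $\theta$ from the density proportional to
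$$\exp\{K_n(\theta)-r^2Q(\theta/r)\}\,1\{\theta\in rU\}.$$
Since $f_n-Q\to f-Q$ uniformly on $U$, we have $\theta/r\to\mu_1$ in probability.

Given $\theta$, draw the data from $P_{n,\theta}(\cdot\mid\mathcal A_n)$. The likelihood is $\exp\{\theta^\top S_n-K_n(\theta)\}$, so $K_n$ cancels from the posterior. The posterior is therefore $N(m_n,\Gamma^{-1})$ restricted to $rU$, for a vector $m_n$ that depends on the data.

**Step 3: the restriction is negligible.** Let $m_n'$ be the projection of $m_n$ on the convex set $rU$ in the norm $(v^\top\Gamma v)^{1/2}$. Use polar coordinates $\theta=m_n'+tw$ in this norm. Given the direction $w$, the posterior density of $t$ is proportional to
$$t^{p-1}e^{-t^2/2}\cdot e^{-t\,w^\top\Gamma(m_n'-m_n)}\,1\{m_n'+tw\in rU\}.$$
For directions that enter $rU$, the projection property gives $w^\top\Gamma(m_n'-m_n)\ge0$. The last two factors are then nonincreasing in $t$, so $t$ is stochastically smaller than $\chi_p$.

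Thus $\theta-m_n'=O_p(1)$, and $m_n'/r\to\mu_1$ in probability. With probability tending to one, $m_n'$ is at distance at least $c_1r$ from the boundary of $rU$, and then $m_n=m_n'$. So the posterior is within $o_p(1)$ of $N(m_n,\Gamma^{-1})$ in total variation.

**Step 4: contradiction.** An interval of length $x$ has probability at most $2\Phi\{x/(2s_*)\}-1$ under a normal law with variance $s_*^2$. This bound is concave in $x\ge0$. Averaging the coverage and length conditions over the prior, and using Jensen's inequality, gives
$$1-\alpha\le2\Phi\big\{q_\alpha(c^\top Vc)^{1/2}/s_*\big\}-1.$$
By (8), the right side is smaller than $1-\alpha$. This contradiction proves that $g$ is convex.

**Step 5: conclusion.** We have $g(\mu)\le\frac12\mu^\top A\mu$, with equality at $\nu$. Any subgradient of $g$ at $\nu$ must therefore equal $A\nu$. Hence
$$\begin{aligned}\lim_nr^{-2}\log P_{n,r\mu}(\mathcal A_n)&=g(\mu)-\tfrac12\mu^\top A\mu\\&\ge\tfrac12\nu^\top A\nu+\nu^\top A(\mu-\nu)-\tfrac12\mu^\top A\mu\\&=-\tfrac12(\mu-\nu)^\top A(\mu-\nu).\qquad∎\end{aligned}$$

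### C.2 Proof of Theorem 1(a)

We tilt $F_0$ by a smoothed quantile score. Put $h'=1/\log n$ and $H_n=\mathbb E_{F_0}\{xx^\top\psi(y)\psi_{h'}(y)\}$, so that $H_n\to H$. Define
$$s_n(x,y)=JH_n^{-1}x\psi_{h'}(y),\qquad dF_{n,\theta}\propto\exp(\theta^\top s_n/\sqrt n)\,dF_0.$$
The functions $s_n$ are uniformly bounded. Under $F_0$,
$$\operatorname{Cov}(s_n)\to\Sigma^{-1},\qquad\operatorname{Cov}\{x\psi(y),s_n\}=J.$$
The product laws form an exponential family with $S_n=n^{-1/2}\sum_i\{s_n(x_i,y_i)-\mathbb E_{F_0}s_n\}$. All estimates below are uniform over $\|\theta\|\le Cr_n$. First,
$$\Lambda_n(\theta)=\tfrac12\theta^\top\operatorname{Cov}(s_n)\theta+O(r_n^3/\sqrt n),$$
so the first condition of Theorem 2 holds.

The density ratio $dF_{n,\theta}/dF_0$ is $1+O(r_n/\sqrt n)$, and its Lipschitz constant in $y$ is $O(r_n\log n/\sqrt n)=o(1)$. So the conditional density is eventually bounded by $2K$ and is $2K$-Lipschitz.

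Under $F_{n,\theta}$, the loss $\mathcal L$ has gradient $-J\theta/\sqrt n+O(r_n^2/n)$ at zero. Its Hessian is $J+O(r_n/\sqrt n)$ within distance $O(r_n/\sqrt n)$ of zero. Applying (5) at $b_0=\theta/\sqrt n$, and then Proposition 1, gives
$$\sqrt n\,\beta(F_{n,\theta})=\theta+O(r_n^2/\sqrt n),\qquad\sqrt n\,b^E(F_{n,\theta})=L_E\theta+O(r_n^2/\sqrt n).$$
Also $J(F_{n,\theta})\to J$ and $H(F_{n,\theta})\to H$. Thus $(F_{n,\theta_n})$ is a local sequence with signal $\mu$ whenever $\theta_n/r_n\to\mu$.

Take any feasible procedure. By a subsequence argument, (F2) and (F3) hold uniformly over $\|\theta\|\le Cr_n$. Widen $\sqrt n\,\mathrm{CI}_n(c)$ by $r_nn^{-1/4}=o(1)$ on each side, which absorbs the error $O(r_n^2/\sqrt n)$. Theorem 2 then applies with $\mathcal A_n=\{\widehat E=E\}$, $L=L_E$ and $V=V_E$. By (F1), we may take any $\nu$ in the interior of $D_E$. Optimizing over $\nu$ and using (4) proves the claim along $(F_{n,r_n\mu})$. ∎

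### C.3 Proof of Theorem 1(b)

Fix a local sequence with signal $\mu$, and put $\theta_n=\sqrt n\,\beta(F_n)$. Given the pilot sample, let $\mathbb P^*$ be the law of the output when $Z$ is replaced by $Z^*$. Proposition 3 applies under $\mathbb P^*$ with the estimated matrices and regions. These converge to their population versions uniformly on $\mathcal G_n$.

By Proposition 2, on $\mathcal G_n$, every event $\mathcal B$ concerning the output satisfies
$$|\mathbb P(\mathcal B\mid\text{pilot})-\mathbb P^*(\mathcal B)|\le\varepsilon_n\mathbb P^*(\mathcal B)+\pi_n.\tag{9}$$

**Selection.** Combine part 3 of Proposition 3 with (9) and the tail estimate $\log\mathbb P(\chi_{p+2}\ge x)\sim-x^2/2$. Since $r_n^{-2}\log\pi_n\to-\infty$, this gives the stated exponent. If $\mu$ is interior to $D_E$, then $R_{E'}(\mu)>0$ for every $E'\ne E$, which proves (F1).

We also need a crude lower bound. A fixed small ball around an interior point of $D_E$ lies in the estimated region for large $n$, on $\mathcal G_n$. With probability at least $e^{-Cr_n^2}$, the vector $Z^*/r_n$ falls in the concentric ball of half the radius. In that case the first proposal is $E$ with probability tending to one, and it is accepted. So, by (9),
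$$\mathbb P(\widehat E=E)\ge e^{-Cr_n^2},\qquad\text{and hence}\qquad\frac{\pi_n\log n}{\mathbb P(\widehat E=E)}\to0.\tag{10}$$

**Coverage.** On $\mathcal G_n$, Propositions 1 and 2 give
$$\|\sqrt n\,b^E-\widehat L_E\theta_n\|=O(r_nn^{-1/5}+r_n^2/\sqrt n)=o(1/\log n).$$
So $\mathrm{CI}_n(c)$ covers its target whenever $I(c)$ contains $c^\top\widehat L_E\theta_n$. Use part 1 of Proposition 3, and apply (9) to both the noncoverage event and the selection event. This gives
$$\mathbb P\{\widehat E=E,\ c^\top b^E\notin\mathrm{CI}_n(c)\}\le\{\alpha+o(1)\}\mathbb P(\widehat E=E)+O(\pi_n).$$
With (10), this proves (F2).

**Length.** By part 2 of Proposition 3, $\sqrt n\,|\mathrm{CI}_n(c)|$ is at most $2q_\alpha(c^\top V_Ec)^{1/2}+o(1)$ on $\mathcal G_n$. It is always $O(\sqrt{\log n})$, because of the bound imposed on $\widehat V_E$. So (10) gives (F3).

Finally, let $\mu$ be interior to $D_E$. With probability tending to one, the first proposal is accepted, $\widehat E=E$, and $a_E(Z+ut)=1$ for $|t|\le c_1r_n$. Also $\gamma^2\eta^\top(\widetilde Z-Z)=O_p(\gamma)$. Hence $W(T+t)/W(T)\to1$ locally uniformly in probability, and this ratio is at most $e^{o_p(1)|t|}$. It follows that
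$$\mathrm{Pivot}(T+x)\to\Phi\{-x/(c^\top\Sigma_Ec)^{1/2}\}$$
in probability for each $x$. The pivot is monotone, so the length converges as claimed. ∎

## Appendix D: Proofs for results in Section 5

### D.1 Proof of Corollary 1

The lasso solution and its subgradient are continuous in $\mu$. Let $g$ be the subgradient at $\nu$. Near $\nu$, the support is $E$ or $E^+$. By the optimality conditions, it is $E^+$ exactly when the entry for $k$ of
$$L_{E^+}\mu-\lambda_0J_{E^+,E^+}^{-1}g_{E^+}$$
is nonzero with the sign of $g_k$. This entry equals $\ell^\top(\mu-\nu)$.

The two regions are thus locally complementary half-spaces. For fixed $M\succ0$ and $\mu$ close to $\nu$, half the squared $\|\cdot\|_M$-distance to the opposite region is
$$R^0(\mu)\,\frac{\ell^\top\Sigma\ell}{\ell^\top M\ell}.\tag{11}$$
For the hold-out budget, (3) gives
$$\ell^\top\Omega_{E^+}\ell=\frac\kappa{1-\kappa}\ell^\top\Sigma\ell,\qquad\ell^\top\Omega_E\ell=\frac{\kappa\varrho^2}{1-\kappa}\ell^\top\Sigma\ell.$$
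This proves the formulas in parts 1 and 2. They are optimal in the Gaussian model by Theorem 2 and Proposition 3.

The row $\ell^\top$ is a combination of the rows of $J$ indexed by $E^+$, with nonzero weight on row $k$. It is therefore outside the row space of $L_E$, and $\varrho<1$. If $H\propto J$, then $\Sigma\propto J^{-1}$. In that case $L_E\Sigma\ell$ is proportional to $J_{E,E}^{-1}J_{E,E^+}J_{E^+,E^+}^{-1}e_k=0$, where $e_k$ is the coordinate vector for $k$. So $\varrho=0$.

For part 3, Gaussian large deviations show that both exponents equal (11) with the same matrix $M=\Sigma+\Omega$. Apply Theorem 2 to the event $\{\widehat E=E^+\}$, with $L=\ell^\top$ and $V=\ell^\top\Sigma\ell/\kappa$, and optimize over interior points of $D_{E^+}$. This gives $\ell^\top\Sigma\ell/\ell^\top M\ell\le1-\kappa$. ∎

### D.2 Proof of Corollary 2

**(a)** By the Neyman–Pearson lemma, $\theta\mapsto\Phi^{-1}\{\mathbb P_\theta(\text{select})\}$ is 1-Lipschitz. So $\mathbb P_{r\nu}(\text{select})\to1$ whenever $|\nu-\mu|<y$. For each such $\nu$, Theorem 2 with $\Sigma=L=1$ and $V=1/\kappa$ gives $x^2\le(1-\kappa)\nu^2$. Since $\mu>0$, this forces $\mu-y\ge x/\sqrt{1-\kappa}$.

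For the one-sided rule, the Cauchy–Schwarz inequality and $1+\delta^2=1/(1-\kappa)$ give
$$\mathbb P_0(\text{select})\le\mathbb P(\chi_3>\lambda\sqrt{1-\kappa}).$$
Also $\mathbb P_\theta(\text{do not select})\le\Phi(\lambda-|\theta|)$. The choice $\lambda=rx/\sqrt{1-\kappa}$ attains equality.

**(b)** Put $r=\sqrt{2\log p}$ and $m=\lfloor p^\xi\rfloor$. Above the threshold, choose $x>1$ with $\mu-x/\sqrt{1-\kappa}>\sqrt\xi$. Apply the one-sided rule with $\lambda=rx/\sqrt{1-\kappa}$ independently to each coordinate. The bounds just given show that the expected number of errors tends to zero. The coordinates remain independent given $\widehat E$, so Proposition 4 supplies the required intervals.

Conversely, suppose the worst-case expected number of errors is at most one for infinitely many $p$. For a set $S$, let $\mathbb P_S$ correspond to the mean vector equal to $r\mu$ on $S$ and zero elsewhere. Draw $S$ uniformly among sets of size $m-1$, and draw $j$ uniformly outside $S$. Then
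$$\mathbb E\,\mathbb P_S(j\in\widehat E)\le\frac1{p-m+1},\qquad\mathbb E\,\mathbb P_{S\cup\{j\}}(j\notin\widehat E)\le\frac1m.$$
By Markov's inequality, some pair $(S,j)$ satisfies both bounds up to a factor of three.

Fix this pair, and treat the coordinates other than $j$ as external randomness. The event $\{j\in\widehat E\}$ is a disjoint union of events $\{\widehat E=E\}$, so it inherits the coverage and length conditions. Part (a), with $x=1$ and $y=\sqrt\xi$, gives $\mu\ge(1-\kappa)^{-1/2}+\sqrt\xi$. ∎
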